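# Stationary Points of Two-Level Programs with Nonunique Lower Level Solutions: Convergence and Optimal Evaluation Complexity under Hölder Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic two-level programs with a bounded constraint set and a convex lower level satisfying Slater's condition. A descent algorithm using derivatives up to order $p\ge2$ is given. An accumulation point is Bouligand stationary whenever a Hölder error bound of a chosen order $q$, $2\le q\le p$, holds there. The case $p=q=2$ gives the conclusion of a theorem of Dempe and Schmidt without its constant rank, linear independence and strict complementarity assumptions. It also admits limit points with nonunique lower level solutions. For analytic data the error bound holds for all large $q$.

If the $p$th derivatives are Lipschitz continuous, the error bound is uniform and $q<p+1$, then $O(\varepsilon^{-(p+1)/(p+1-q)})$ evaluations bring the iterates close to an $\varepsilon$-stationary point, independently of the dimensions. A lower bound for all randomized methods matches this in the maximum norm, and up to a logarithmic factor in the Euclidean norm. For $q\ge p+1$ there is no dimension-free polynomial bound. The algorithm needs a feasible starting point and global solutions of polynomial direction finding problems, whose cost is not part of the evaluation count.

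**Keywords:** two-level programming, Bouligand stationarity, error bounds, evaluation complexity

## 1. Introduction

In pricing, design and equilibrium models, a leader chooses a vector $y\in R^m$ and a follower replies with an element of

$$\Psi(y):=\operatorname*{Argmin}_{x\in R^n}\{f(x,y)\mid g(x,y)\le0,\ h(x,y)=0\}.\tag{1.1}$$

The reply need not be unique, and the leader's best decision often leaves the follower indifferent. If ties are resolved in the leader's favour, we obtain, with $z=(x,y)$, the problem

$$\min\{F(z)\mid z\in Z\},\qquad Z:=\{(x,y)\mid G(x,y)\le0,\ x\in\Psi(y)\}.\tag{1.2}$$

The leader's value function $\Phi(y):=\inf\{F(x,y)\mid(x,y)\in Z\}$ can be discontinuous. Let $T_Z(z)$ be the Bouligand tangent cone of $Z$. We call $z\in Z$ *$\varepsilon$-stationary* if

$$\nabla F(z)d\ge-\varepsilon\|d\|\quad\text{for all }d\in T_Z(z),\tag{1.3}$$

and *Bouligand stationary* if this holds with $\varepsilon=0$.

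Dempe and Schmidt [12] treat the case where $G$ does not depend on $x$ and $\nabla^2_{xx}F$ is positive definite. They replace $f$ by $f+\alpha F$ and take descent steps while $\alpha\searrow0$. Their Theorem 4.3 asserts that an accumulation point admits no strictly feasible direction of descent. Besides smoothness, convexity, boundedness and Slater's condition (their (A1)–(A4)), it assumes constant rank (A5), linear independence of the full constraint gradients (A6), and strict complementarity in auxiliary quadratic programs (A7). It also assumes a strong second order condition (A8) at the accumulation point. This last condition makes the lower level solution unique at the point where stationarity is asserted.

The regularization approach was continued by Dempe [10] and by Solla and Royset [23]. The latter remove the constant rank assumption and obtain stationarity of Clarke or weaker type. They need either a second order condition at the limit, or agreement of the optimistic and pessimistic values near it. For nonunique solutions, Chen, Li and So [7] and Yang, Jiang and Yue [24] obtain Clarke stationarity when $\Phi$ is locally Lipschitz and the follower's feasible set is fixed. Clarke stationary points may still admit descent directions. Hardness results for merely convex lower levels are in [8].

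For programs with complementarity constraints, Bouligand stationary points are computed in [15, 16] when the constraints are affine, and in [21] under a Mangasarian–Fromovitz type condition. With nonunique multipliers, however, even local solutions of the complementarity reformulation need not solve (1.2) locally [11]. Dense sampling can reach local minima of discontinuous functions [1], but does not give dimension-free bounds.

We replace (A5)–(A8) by one error bound $(E_q)$ of arbitrary order $q\ge2$. Under the standing assumptions (H1)–(H4) of Section 2, we prove the following for a new algorithm of order $p$.

1. If $q\le p$, every accumulation point satisfying $(E_q)$ is Bouligand stationary (Theorem 4.2). There $\Psi$ may be multivalued and $\Phi$ discontinuous, and $G$ may depend on $x$. The conclusion of [12] follows without (A5)–(A7). For analytic data and large $q\le p$, none of (A5)–(A8) is needed (Corollary 4.3).
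2. With Lipschitz $p$th derivatives, a uniform error bound and $q<p+1$, the algorithm approaches an $\varepsilon$-stationary point in $O(\varepsilon^{-\gamma})$ evaluations (Theorem 4.4), where
$$\gamma:=\frac{p+1}{p+1-q}.$$
3. On this problem class the exponent $\gamma$ is optimal, and dimension-free polynomial bounds exist exactly when $q<p+1$ (Theorem 5.1).

We are not aware of earlier bounds of this kind for Bouligand stationarity. The iterations are more expensive than those of [7, 23, 24]. Where [12] searches through a combinatorial family of linear programs, we solve a nonconvex polynomial program. Section 6 explains why linear programs cannot be expected to test stationarity in our generality.

Several ideas are borrowed. Counting evaluations of order $p$ follows [4], and inferring near-stationarity from a model follows [13]. Projection onto a level set of a model comes from [17], and restoration steps from [19]. Our long steps play the role of the almost active constraints in [12]. The lower bound adapts the chain technique of [6].

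Section 2 introduces the error bound and Section 3 the algorithm. Section 4 proves convergence, Section 5 proves the lower bound, and Section 6 discusses the direction finding problem. Auxiliary proofs are in the Appendix.

## 2. The relaxation approach

### 2.1. Preliminaries

Throughout, $\|\cdot\|$ is either the Euclidean or the maximum norm, and $\|\cdot\|_*$ is its dual. Derivatives carry the induced norms. We fix an integer $p\ge2$ and a real number $q\ge2$, and assume:

- **(H1)** The problem functions $F,f,g_i,h_j,G_i$, finite in number, belong to $C^p(R^n\times R^m,R)$.
- **(H2)** For each $y$, the functions $f(\cdot,y)$, $g_i(\cdot,y)$ are convex and the $h_j(\cdot,y)$ are affine.
- **(H3)** The set $M:=\{z\mid G(z)\le0,\ g(z)\le0,\ h(z)=0\}$ lies in a given compact convex polytope $B$, and a point $z^0\in Z$ is given.
- **(H4)** For each $(x,y)\in M$ there is $\hat x$ with $g(\hat x,y)<0$ and $h(\hat x,y)=0$, and the gradients $\nabla_xh_j(\hat x,y)$ are linearly independent.

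In the setting of [12], $B$ can be any box containing $M$, and one lower level solve provides $z^0$. We assume no convexity of $F$.

Let $\Lambda$ be the set of $\nu=(\lambda_0,\lambda,\mu)$ with $\lambda_0\ge0$, $\lambda\ge0$ and $\lambda_0+\sum\lambda_i+\sum|\mu_j|=1$. Put

$$L(z,\nu):=\lambda_0f(z)+\lambda^\top g(z)+\mu^\top h(z),$$

$$v(z,\nu):=\max\Big\{0,\ -\lambda^\top g(z)-\mu^\top h(z),\ \max_i g_i(z),\ \max_j|h_j(z)|,\ \max_iG_i(z)\Big\}.$$

The *residual* is

$$r(z)=r_q(z):=\min_{\nu\in\Lambda}\max\big\{\|\nabla_xL(z,\nu)\|_*^{1/(q-1)},\ v(z,\nu)^{1/q}\big\}.\tag{2.1}$$

If $\nu$ attains this minimum and $\varrho=r(z)$, convexity of $L(\cdot,y,\nu)$ gives

$$L(x',y,\nu)\ge\lambda_0f(z)-\varrho^q-\varrho^{q-1}\|x'-x\|\quad\text{for all }x'\in R^n.\tag{2.2}$$

**Lemma 2.1.** *The function $r$ is continuous, and $Z=\{z\mid r(z)=0\}$ is compact. For $z$ in some neighbourhood of $Z$, the components $\lambda_0$ of the minimizers in (2.1) are bounded away from zero.*

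We relax $Z$ to the sets $\{r\le\tau\}$. These contain the regularized solutions of [12] for small $\alpha$. Indeed, if $z\in M$ and $x$ solves (1.1) with objective $f+\alpha F$, then $r(z)^{q-1}\le\alpha\|\nabla_xF(z)\|_*$.

### 2.2. The error bound

Our regularity assumption at a point $\bar z\in Z$ is:

**$(E_q)$** There is $\kappa>0$ such that $\operatorname{dist}(z,Z)\le\kappa\,r_q(z)$ for all $z\in B$ near $\bar z$.

It becomes weaker as $q$ grows. It lets both $x$ and $y$ move, and it requires no stability of the multipliers.

For the complexity results we use a uniform version. Given $K\ge1$, let $\mathcal P(p,q,K)$ be the class of problems, of any dimensions and with any number of constraints, that satisfy (H1)–(H4) and the following:

- The function $F$ and the $p$th derivatives of all problem functions are $K$-Lipschitz on $B$.
- $\max_BF-\min_BF\le K$.
- $\operatorname{dist}(z,Z)\le Kr_q(z)$ whenever $z\in B$ and $r_q(z)\le1/K$.

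In our notation, the second order condition of [12] at $\bar z$ reads:

**(A8)** If $\nu$ attains $r(\bar z)=0$, $d\ne0$, $\nabla_xh(\bar z)d=0$, and $\nabla_xg_i(\bar z)d=0$ whenever $\lambda_i>0$, then $d^\top\nabla_{xx}^2L(\bar z,\nu)d>0$.

Let $\varphi(y)$ be the optimal value of (1.1).

**Proposition 2.2.** *Let $G$ be independent of $x$, let $\bar z\in Z$, and suppose that some $e$ satisfies $\nabla G_i(\bar y)e<0$ for all active $i$.*

1. *Condition $(E_q)$ holds at $\bar z$ if there is $C$ such that, for all $z$ near $\bar z$ with $G(y)\le0$, we have $\Psi(y)\neq\emptyset$ and*
$$\operatorname{dist}(x,\Psi(y))^q\le C\max\Big\{0,\ f(z)-\varphi(y),\ \max_ig_i(z),\ \max_j|h_j(z)|\Big\}.\tag{2.3}$$
2. *Condition (A8) implies (2.3) with $q=2$, and hence $(E_2)$.*

Part 2 is a form of the known uniform quadratic growth property, cf. [5]. The next statement uses the Łojasiewicz inequality in the way that [18] does for exact penalties.

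**Proposition 2.3.** *If the problem functions are real analytic, there is $q_0\ge2$ such that, for all $q\ge q_0$ and $p\ge2$, the problem belongs to $\mathcal P(p,q,K)$ for some $K$.*

**Example 2.4.** Let $a$ be an odd positive integer. Take $F=(x-1)^2-y$ with $|y|\le1/2$, the lower level problem $\min\{xy^a\mid0\le x\le1\}$, and $B=M$. The optimal solution is $\bar z=(1,0)$. There $\Psi(0)=[0,1]$, (A8) fails, and $\Phi$ jumps.

Let $\varrho=r(z)$ for $z\in B$ near $\bar z$. With multipliers $\lambda_1,\lambda_2$ for the two bounds,

$$\lambda_1x+\lambda_2(1-x)\le\varrho^q,\qquad|\lambda_0y^a-\lambda_1+\lambda_2|\le\varrho^{q-1}.$$

Hence $\max\{y,0\}^a=O(\varrho^{q-1})$. If $\lambda_2\le\varrho^{q-1}$, then $|y|^a=O(\varrho^{q-1})$. Otherwise $1-x\le\varrho$. So $(E_q)$ holds for $q\ge a+1$. The points $(1,y)$ with $y>0$ show that it fails for smaller $q$.

## 3. The algorithm

### 3.1. Motivation

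Under (H1)–(H4) the follower's solution need not have directional derivatives. The residual, however, can always be approximated. For $z\in B$, replace every problem function by its Taylor polynomial of degree $p$ at $z$. Write $\tilde F_z$ for the resulting objective and $\tilde r_z$ for the resulting expression (2.1). These polynomials need not be convex.

Let $\eta(\delta)\ge\delta$ be a common nondecreasing modulus of continuity of the $p$th derivatives on $B$. If they are $K$-Lipschitz with $K\ge1$, we take $\eta(\delta)=K\delta$. Define

$$\omega(\delta):=\max\big\{\eta(\delta)\delta^p,\ (\eta(\delta)\delta^p)^{1/q},\ (\eta(\delta)\delta^{p-1})^{1/(q-1)}\big\}.$$

**Lemma 3.1.** *For $z,u\in B$ with $\|u-z\|\le\delta$,*

$$|F(u)-\tilde F_z(u)|\le\omega(\delta),\qquad|r(u)-\tilde r_z(u)|\le\omega(\delta).$$

*If $q\le p$, then $\omega(\delta)=o(\delta^{p/q})$ as $\delta\searrow0$. If $\eta(\delta)=K\delta$ and $q\le p+1$, then $\omega(\delta)\le K\delta^{(p+1)/q}$ for $\delta\le1$.*

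**Proof:** By Taylor's theorem, the error is at most $\eta(\delta)\delta^p$ in each function and at most $\eta(\delta)\delta^{p-1}$ in each gradient. By the normalization of $\Lambda$, the same bounds hold for $v$ and $\nabla_xL$, uniformly in $\nu$. Now use $|a^t-b^t|\le|a-b|^t$ for $a,b\ge0$ and $0<t\le1$. The last two assertions follow from $(s-1)/(q-1)\ge s/q$ for $s\ge q$, applied with $s=p$ and $s=p+1$. □

### 3.2. The direction finding problem

For a level $c\in R\cup\{\infty\}$ and a tolerance $\tau>0$, consider

$$\textbf{Problem }D(z,c,\tau):\qquad\min_u\big\{\|u-z\|\ \big|\ u\in B,\ \tilde F_z(u)\le c,\ \tilde r_z(u)\le\tau/2\big\}.$$

Its feasible set is compact. Since it asks for the shortest step, we need not know how far the model can be trusted.

**Lemma 3.2.** *Let $z\in B$ and $z^*\in Z$ satisfy $\|z^*-z\|\le\delta$, where $\omega(\delta)\le\tau/2$, and let $F(z^*)\le c-\tau/2$. Then $D(z,c,\tau)$ is solvable, and every solution $u$ satisfies*

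$$\|u-z\|\le\delta,\qquad r(u)\le\tau,\qquad F(u)\le c+\tau/2.$$

**Proof:** By Lemma 3.1, $z^*$ is feasible for $D(z,c,\tau)$. Hence $\|u-z\|\le\delta$, and Lemma 3.1 applies to $u$. □

Put $\tau_k:=2^{-k}$. A trial below is abandoned if it meets an infeasible problem $D$.

**Descent algorithm:**

**Step 1.** Set $k:=1$.

**Step 2.** Solve $D(z^{k-1},\infty,\tau_k)$. If this gives $u$ with $r(u)\le\tau_k$, set $z:=u$. Otherwise take any $z\in B$ with $r(z)\le\tau_k$, for instance $z^0$.

**Step 3** (short step). Solve $D(z,F(z)-2\tau_k,\tau_k)$. If this gives $u$ with $r(u)\le\tau_k$ and $F(u)\le F(z)-\tau_k$, set $z:=u$ and repeat Step 3.

**Step 4** (long steps). For each pair $1\le i\le j\le k$, compute a solution $u_j$ of $D(z,F(z)-\tau_i,\tau_j)$, followed by solutions $u_{l+1}$ of $D(u_l,\infty,\tau_{l+1})$ for $l=j,\dots,k-1$. If some pair gives $r(u_k)\le\tau_k$ and $F(u_k)\le F(z)-1/k$, set $z:=u_k$ and go to Step 3.

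**Step 5.** Set $z^k:=z$ and $k:=k+1$, and go to Step 2.

The algorithm uses $p$ and $q$, but no Lipschitz or error bound constants.

## 4. Convergence of the algorithm and number of evaluations

One *evaluation* is the computation of all problem functions and their derivatives up to order $p$ at one point.

### 4.1. Convergence for fixed $\tau$

**Lemma 4.1.** *Let (H1)–(H4) hold and put $V:=\max_BF-\min_BF$. Iteration $k$ ends after at most $2+V2^k+(Vk+1)(k^3+1)$ new evaluations, and $r(z^k)\le\tau_k$. If $\omega(\delta)\le\tau_k/2$, then*

$$F(z^*)>F(z^k)-3\tau_k\quad\text{for all }z^*\in Z\text{ with }\|z^*-z^k\|\le\delta.\tag{4.1}$$

**Proof:** The point $z$ stays in $B$ and satisfies $r(z)\le\tau_k$. At most $V2^k$ short steps and $Vk$ long steps can be accepted. Thus Step 4 is entered at most $Vk+1$ times. Each entry follows one rejected short step and costs at most $k^3$ evaluations.

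If (4.1) failed, Lemma 3.2 with $c=F(z^k)-2\tau_k$ would show that the last short step was accepted. □

### 4.2. Convergence for variable $\tau$

The radius in (4.1) tends to zero, so (4.1) alone does not exclude descent at a limit point. This is the purpose of Step 4.

**Theorem 4.2.** *Let (H1)–(H4) hold. Suppose either that $q\le p$, or that $q<p+1$ and the $p$th derivatives are Lipschitz on $B$. Then $\{z^k\}$ has accumulation points, and all of them belong to $Z$. If $(E_q)$ holds at an accumulation point $\bar z$, there is $C$ such that*

$$F(z^*)\ge F(\bar z)-C\,\omega(2\|z^*-\bar z\|)\quad\text{for all }z^*\in Z\text{ near }\bar z.\tag{4.2}$$

*In particular, $\bar z$ is Bouligand stationary.*

**Proof:** The first assertion follows from $z^k\in B$, $r(z^k)\to0$ and Lemma 2.1. In both cases Lemma 3.1 gives $\omega(\delta)=o(\delta)$, so (4.2) implies stationarity. We show that a violation of (4.2) would make a long step succeed.

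Let $(E_q)$ hold with constant $\kappa$ within distance $R$ of $\bar z$. Let $K_F$ be a Lipschitz constant of $F$ on $B$. Choose $j_0\ge1$ with

$$\omega(\kappa\tau_l)\le\tau_l/4\quad\text{for all }l\ge j_0.\tag{4.3}$$

For $z^*\in Z\setminus\{\bar z\}$ put $\delta:=2\|z^*-\bar z\|$ and $\Delta:=F(\bar z)-F(z^*)$. Define $j$ by $2\omega(\delta)\le\tau_j<4\omega(\delta)$. If $z^*$ is close enough to $\bar z$, then

$$j\ge j_0,\qquad\Delta\le1,\qquad2\delta+2\kappa\tau_j\le R.$$

We claim that $\Delta\le16(1+\kappa K_F)\tau_j$. This gives (4.2) with $C=64(1+\kappa K_F)$.

Suppose the claim is false. Choose $i$ with $\Delta/4<\tau_i\le\Delta/2$, so that $1\le i\le j$. Since $\bar z$ is an accumulation point, there is $k\ge\max\{j,8/\Delta\}$ with

$$\|z^k-\bar z\|\le\delta/2,\qquad|F(z^k)-F(\bar z)|\le\Delta/4.$$

Consider the pair $(i,j)$ in the last execution of Step 4 in iteration $k$, where $z=z^k$. We have $\|z^*-z^k\|\le\delta$ and $F(z^*)\le F(z^k)-\tau_i-\tau_j/2$. By Lemma 3.2, the point $u_j$ exists and

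$$\|u_j-z^k\|\le\delta,\qquad r(u_j)\le\tau_j,\qquad F(u_j)\le F(z^k)-\tau_i+\tau_j/2.$$

We show by induction that $u_{l+1}$ exists for $j\le l<k$, with

$$\|u_{l+1}-u_l\|\le\kappa\tau_l,\qquad r(u_{l+1})\le\tau_{l+1}.$$

The preceding steps give $\|u_l-\bar z\|\le2\delta+2\kappa\tau_j\le R$ and $r(u_l)\le\tau_l$. Hence $(E_q)$ provides a point of $Z$ within $\kappa\tau_l$ of $u_l$. By (4.3), Lemma 3.2 applies with tolerance $\tau_{l+1}$. This completes the induction.

It follows that $r(u_k)\le\tau_k$ and $\|u_k-u_j\|\le2\kappa\tau_j$. Therefore

$$F(u_k)\le F(z^k)-\frac\Delta4+\Big(\frac12+2\kappa K_F\Big)\tau_j\le F(z^k)-\frac\Delta8\le F(z^k)-\frac1k.$$

So Step 4 would have accepted a long step, contrary to the definition of $z^k$. □

For $q<p$, inequality (4.2) says more than first order stationarity. Any decrease of $F$ on $Z$ is then $o(\|z^*-\bar z\|^{p/q})$.

**Corollary 4.3.** *Let (H1)–(H4) hold.*

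1. *Let $p=q=2$, let $G$ be independent of $x$, and let an accumulation point $\bar z$ satisfy (A8). Then no direction $e$ satisfies both $\Phi'(\bar y;e)<0$ and $\nabla G_i(\bar y)e<0$ for all active $i$.*
2. *If the problem functions are analytic and $p\ge q\ge q_0$, with $q_0$ from Proposition 2.3, then every accumulation point is Bouligand stationary.*

**Proof:** Suppose that a direction $e$ as in part 1 exists. Proposition 2.2 gives $(E_2)$, so $\bar z$ is Bouligand stationary. Under (H4) and (A8), the lower level solution $x(\cdot)$ is locally unique and directionally differentiable at $\bar y$ [9]. The vector $d=(x'(\bar y;e),e)$ belongs to $T_Z(\bar z)$. Hence $\Phi'(\bar y;e)=\nabla F(\bar z)d\ge0$, a contradiction.

Part 2 follows from Proposition 2.3 and Theorem 4.2. □

Part 1 is the conclusion of [12, Theorem 4.3] for the present algorithm. It uses neither (A5)–(A7) nor convexity of $F$.

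**Theorem 4.4.** *Let the problem belong to $\mathcal P(p,q,K)$ with $q<p+1$, and let $0<\varepsilon\le1$. Whenever $2^k\ge(32K^3/\varepsilon)^\gamma$, the iterate $z^k$ lies within distance $\varepsilon^{\gamma-1}$ of an $\varepsilon$-stationary point. The first such iterate is obtained after at most*

$$C_0K(32K^3/\varepsilon)^\gamma$$

*evaluations, where $C_0$ is an absolute constant.*

**Proof:** By Lemma 4.1, the first $k$ iterations cost at most an absolute constant times $K2^k$ evaluations. This gives the count.

Put $\tau:=\tau_k$, $\delta:=(\tau/(2K))^{q/(p+1)}$ and $\varepsilon':=16K^2\tau/\delta$. Since $q/(p+1)=1-1/\gamma$, we have

$$\varepsilon'\le32K^3\tau^{1/\gamma}\le\varepsilon,\qquad\delta\le\varepsilon^{\gamma-1}\le1,\qquad K\tau\le\delta/16.$$

Lemma 3.1 gives $\omega(\delta)\le\tau/2$, so (4.1) holds. The uniform error bound provides $\hat z\in Z$ with $\|\hat z-z^k\|\le K\tau$.

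Let $\tilde z$ minimize $F(u)+\varepsilon'\|u-\hat z\|$ over the compact set $\{u\in Z\mid\|u-z^k\|\le\delta\}$. Comparison with $\hat z$ and (4.1) give

$$\varepsilon'\|\tilde z-\hat z\|\le F(\hat z)-F(\tilde z)\le K^2\tau+3\tau\le4K^2\tau.$$

Thus $\|\tilde z-z^k\|\le\delta/4+\delta/16<\delta$, and the ball constraint is inactive at $\tilde z$. Consequently $F(u)\ge F(\tilde z)-\varepsilon'\|u-\tilde z\|$ for all $u\in Z$ near $\tilde z$. This implies (1.3) at $\tilde z$. □

For $p=q=2$ the bound is $O(\varepsilon^{-3})$.

## 5. A matching lower bound

A *method* knows $B$, $z^0$ and the problem class. It learns about the problem functions through evaluations at arbitrary points, and then outputs a point. It may be randomized and may perform unlimited computation.

**Theorem 5.1.** *Let $p\ge2$, $q\ge2$ and $\bar q:=\min\{q,p+1\}$. There are $K$ and $c>0$, depending only on $p$ and $q$, with the following property. For $N=2^J$ with an integer $J\ge2$, put*

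$$\varepsilon_N:=cN^{\bar q/(p+1)-1}\cdot\begin{cases}1&\text{in the maximum norm},\\ J^{-1/2}&\text{in the Euclidean norm}.\end{cases}$$

*For every method making fewer than $N/2$ evaluations, there is a problem in $\mathcal P(p,q,K)$ on which, with probability at least $3/4$, the output has distance greater than $1/8$ from every $\varepsilon_N$-stationary point. This problem has $m=144N^5$, and its lower level is a linear program in two variables.*

For $q<p+1$ and small $\varepsilon$, take the largest $N$ with $\varepsilon_N\ge\varepsilon$. Together with Theorem 4.4, this shows that the worst-case number of evaluations is $\Theta(\varepsilon^{-\gamma})$ in the maximum norm. In the Euclidean norm it lies between $\Omega((\varepsilon\sqrt{\log(1/\varepsilon)})^{-\gamma})$ and $O(\varepsilon^{-\gamma})$.

For $q\ge p+1$ and $\varepsilon\le c$, there is no dimension-free bound in the maximum norm. In the Euclidean norm, $\exp(\Omega(\varepsilon^{-2}))$ evaluations are then necessary.

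**Proof:** Put $s:=p+1$. If $q>s$ and $r_q\le1$, then $r_s\le r_q$, so $\mathcal P(p,s,K)\subseteq\mathcal P(p,q,K)$. We may therefore assume $q\le s$. The proof has four parts. We construct a family of problems, verify membership in the class, locate the stationary points, and show that they remain hidden.

*Part 1: Construction.* Put $\delta:=N^{-q/s}$ and $m_0:=144N^4$. Write $y=(y^1,\dots,y^N)$ with blocks $y^k\in R^{m_0}$. The upper level constraints are

$$y^k\ge0,\qquad\sum_iy^k_i\le4,\qquad k=1,\dots,N.$$

Let $Y$ be the set they define, and put $B:=[0,1]\times[0,2]\times Y$.

Fix three $C^\infty$ functions on $R$:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $1$ on $[3/2,\infty)$.
- $\beta$ is nondecreasing with values in $[0,1/2]$, its derivative has compact support, and $\beta'\ge1/8$ on $[0,2]$.
- $\zeta$ has values in $[0,1]$, equals $1$ on $(-\infty,25]$ and equals $0$ on $[36,\infty)$.

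Put $\theta(t):=\max\{t-1,0\}^s$. A problem of the family is specified by indices $\iota_1,\dots,\iota_N\in\{1,\dots,m_0\}$. Set

$$\xi_k:=\delta^{-1}y^k_{\iota_k}\,\zeta(\|y^k\|_2^2).$$

Near $Y$ this is simply $y^k_{\iota_k}/\delta$.

In the maximum norm let $I_k:=\{k\}$. In the Euclidean norm let

$$I_k:=\{2^l\lceil k/2^l\rceil\mid l=0,\dots,J\},$$

which are the index sets of a binary indexed tree [14]. In both cases $k\in I_k\subseteq\{k,\dots,N\}$ and $I_{k-1}\subseteq I_k\cup\{k-1\}$. Define

$$S_k:=\sum_{i\in I_k}\theta(\xi_i),\qquad a_k:=\chi(\xi_{k-1})\beta(\xi_k)+S_k,$$

with the convention $\chi(\xi_0):=1$. Each $a_k$ is nonnegative and nondecreasing in every $\xi_i$.

For $j=0,\dots,N-1$, let $\ell_j$ be the affine function agreeing with $t^q$ at $j$ and $j+1$. Put $\Gamma:=\max_j\ell_j$. Then $\Gamma$ is convex and strictly increasing, and $\Gamma(t)\ge t^q$ on $[0,N]$, with equality at the integers.

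The upper level objective is $F:=(x_1-2)^2+x_2^2$. The follower minimizes $x_2$ subject to $0\le x_1\le1$, $0\le x_2\le2$ and

$$g_{kj}(x,y):=N^{-q}\big(\ell_j(Nx_1-k)-a_k\big)-x_2\le0\quad\text{for all }k,j.$$

The point $x=0$ is always feasible. Hence $\Psi(y)=[0,b(y)]\times\{0\}$, where $b(y)$ is the largest $x_1\in[0,1]$ satisfying

$$\Gamma(Nx_1-k)\le a_k,\qquad k=1,\dots,N.\tag{5.1}$$

We take $z^0=0$.

*Part 2: Membership in the class.* At $\hat x=(1/2,3/2)$ all lower level constraint functions are at most $-1/2$. Thus (H1)–(H4) hold. The conditions on $F$ are clear.

The $p$th derivative of $a_k$ with respect to $\xi$ has a Lipschitz constant depending only on $p$. The product term involves only two variables, and in the maximum norm $S_k$ involves only one. In the Euclidean norm, $D^pS_k$ is a diagonal tensor, whose norm is its largest absolute entry since $p\ge2$. As $N^{-q}\delta^{-s}=1$, the same constant serves for $g_{kj}$ on $B$.

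To verify the error bound, let $z\in B$ and $\varrho:=r(z)\le1/12$. Inequality (2.2) with $x'=\hat x$ gives

$$\tfrac32\lambda_0-\tfrac12(1-\lambda_0)\ge-3\varrho,$$

so $\lambda_0\ge1/8$. Now take $x':=(\min\{x_1,b(y)\},0)\in\Psi(y)$ and put $e:=\|x-x'\|$. Since $L(x',y,\nu)\le0$, inequality (2.2) gives

$$x_2\le8(\varrho^q+\varrho^{q-1}e).$$

If $x_1>b:=b(y)$, then $\Gamma(Nb-k)=a_k$ for some $k$, and so $Nb-k\ge0$. Being convex with $\Gamma(0)=0$, the function $\Gamma$ is superadditive on $[0,\infty)$. Hence

$$(x_1-b)^q\le N^{-q}\big(\Gamma(Nx_1-k)-a_k\big)\le x_2+\varrho^q.$$

Also $x_2^q\le2^{q-1}x_2$. Together these estimates give $e^q\le C(\varrho^q+\varrho^{q-1}e)$, and therefore $e\le C'\varrho$. The constants depend only on $q$. So the whole family lies in $\mathcal P(p,q,K)$, with $K$ independent of $N$.

*Part 3: Every $\varepsilon_N$-stationary point has $x_1=1$.* Let $z\in Z$ with $t:=Nx_1<N$. We first choose a set $U\subseteq\{1,\dots,N\}$ of blocks to be moved. It will have the following property: for every $k\le t$, with $T:=t-k$, there is $k'$ such that

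$$I_{k'}\subseteq I_k\cap U,\qquad t-k'\ge T/2,\qquad k'=k\ \text{ if }T<2.\tag{5.2}$$

In the maximum norm, take all blocks and $k'=k$.

In the Euclidean norm, let $U$ consist of the indices that, for some $l\in\{0,\dots,J\}$, are multiples of $2^l$ in the interval $(t-4\cdot2^l,\ t+2^l)$. Then $|U|\le5(J+1)$. Given $k$, let $l_0\ge0$ be the largest integer with $2^{l_0}-1\le T/2$, and put $k':=2^{l_0}\lceil k/2^{l_0}\rceil$. Then $k'-k\le T/2$ and $T<4\cdot2^{l_0}$. Moreover,

$$I_{k'}=\{2^l\lceil k/2^l\rceil\mid l_0\le l\le J\}.$$

The element with index $l$ lies in $[k,k+2^l)$, and hence in $U$. This proves (5.2).

Call $k$ *active* if equality holds in (5.1). Then $T\ge0$. We claim that every active $k$ satisfies

$$\sum_{i\in I_k\cap U}\frac{\partial a_k}{\partial\xi_i}\ge c_1(1+T)^{q-1},\qquad c_1:=3^{1-q}/8.\tag{5.3}$$

Since $\theta'=s\theta^{1-1/s}$ and the power $1-1/s$ is subadditive, the left side is at least $S_{k'}^{1-1/s}$. There are three cases.

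- Let $T\ge2$. By (5.1) for $k'$, we have $S_{k'}\ge(T/2)^q-\frac12\ge\frac12(T/2)^q$. Since $q(1-1/s)\ge q-1$, the sum is at least $\frac12(T/2)^{q-1}$, and $T/2\ge(1+T)/3$.
- Let $T<2$ and $S_k\ge1/4$. Then $k'=k$, and the sum is at least $1/4$.
- Let $T<2$ and $S_k<1/4$. Then $\xi_k\in[0,2]$. If $k\ge2$, inequality (5.1) for $k-1$ gives $a_{k-1}\ge1$. Hence $\theta(\xi_{k-1})\ge S_{k-1}-S_k\ge1/4$, and so $\xi_{k-1}\ge3/2$. Thus $\chi(\xi_{k-1})=1$, which also holds for $k=1$. It follows that $\partial a_k/\partial\xi_k\ge1/8$, with $k\in I_k\cap U$.

This proves (5.3).

Define a direction $d$ as follows. Its $x$-part is $(d_1,0)$, where $d_1:=c_1/(qN\delta)\le1$. For $i\in U$, its $i$th block is $4e_{\iota_i}-y^i$, where $e_{\iota_i}$ is a coordinate vector. The other blocks vanish. Small steps along $d$ stay in $B$, and no $\xi_i$ decreases.

Suppose $g_{kj}(z)=0$. Then $k$ is active and $\ell_j(T)=\Gamma(T)$, so $j\le T$. The slope of $\ell_j$ is therefore at most $q(1+T)^{q-1}$. Along $d$, the term $\ell_j(Nx_1-k)$ grows at rate at most $c_1(1+T)^{q-1}/\delta$.

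On the other hand, $a_k=\Gamma(T)\le N^q$. For $i\in I_k$ this gives $y^i_{\iota_i}\le\delta+1\le2$. Thus $\xi_i$ grows at rate at least $2/\delta$ for $i\in I_k\cap U$. By (5.3), $a_k$ grows at rate at least $2c_1(1+T)^{q-1}/\delta$. Hence $\nabla g_{kj}(z)d<0$.

Small steps along $d$ therefore remain feasible with $x_2=0$, so $d\in T_Z(z)$. Furthermore,

$$\nabla F(z)d\le-2d_1=-\frac{2c_1}{q}N^{q/s-1}.$$

We have $\|d\|\le4$ in the maximum norm and $\|d\|\le1+8\sqrt{5(J+1)}$ in the Euclidean norm. For small enough $c$, the point $z$ is not $\varepsilon_N$-stationary.

At an $\varepsilon_N$-stationary point, (5.1) with $k=N/2$ now gives $S_{N/2}\ge\frac12(N/2)^q$. Since $I_{N/2}\subseteq\{N/2,N\}$ and $(q+2)/s\le2$, every such point satisfies

$$y^i_{\iota_i}\ge\delta+\tfrac14\quad\text{for some }i\in\{N/2,N\}.\tag{5.4}$$

*Part 4: These coordinates remain hidden.* Replace the output by a nearest point of $B$. This at most doubles its distance from each point of $Z$. After adding dummy evaluations if necessary, regard the new output as query number $N/2$.

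Fix the random choices of the method, and draw the $\iota_k$ independently and uniformly. Consider an auxiliary run in which query $l$ is answered after replacing $\chi(\xi_i)$ and $\theta(\xi_i)$ by zero for all $i\ge l$. This answer depends only on $\iota_1,\dots,\iota_l$. The point of query $l$ in this run therefore depends only on $\iota_1,\dots,\iota_{l-1}$.

For any fixed block $y^i$, the cutoff $\zeta$ ensures that at most $36/\delta^2\le36N^2$ values of $\iota_i$ give $\xi_i\ge1$. By a union bound, with probability at least $1-36N^4/m_0=3/4$, every query $l$ of the auxiliary run satisfies $\xi_i<1$ for all $i\ge l$.

On this event the modified and true functions agree near each query, so the two runs coincide. The projected output then satisfies $y^i_{\iota_i}<\delta$ for all $i\ge N/2$. By (5.4), its distance from every $\varepsilon_N$-stationary point exceeds $1/4$. The distance of the original output therefore exceeds $1/8$.

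Averaging over the random choices of the method yields one fixed problem on which this happens with probability at least $3/4$. □

The proof is unchanged if each evaluation also reveals the entire lower level problem at the queried $y$. Exact solutions of (1.1), or of its regularization in [12], therefore do not remove the lower bound.

## 6. Remarks about the direction finding problem

1. With $\nu$ as an additional variable, $D(z,c,\tau)$ is a semialgebraic optimization problem. The fractional powers disappear, since the residual constraint amounts to $\|\nabla_xL\|_*\le(\tau/2)^{q-1}$ and $v\le(\tau/2)^q$ for the Taylor polynomials. The problem can be solved by the finite algorithms of real algebraic geometry [2], at a cost exponential in its size. If the data are themselves polynomials of degree at most $p$, the model is exact and offers no simplification. Theorems 4.4 and 5.1 concern evaluations, not running time.

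2. Linear direction finding problems cannot be expected to test stationarity once (A5)–(A7) are dropped, even if (A8) is kept. Let $Q_1,\dots,Q_l$ be quadratic forms in $u$ with integer coefficients. Deciding whether they are simultaneously positive somewhere is complete for the existential theory of the reals, $\exists\mathbb R$. Indeed, this question includes realizability of simple planar order types [20, 22], whose orientation determinants are quadratic forms.

   Take $y=(w,u)$ with $0\le w\le1$ and $|u_i|\le1$, and put $F=-x_1+x_1^2+x_2^2$. Let the follower solve
   $$\min\{x_1^2-wx_1+2x_2\mid0\le x_1\le1,\ 0\le x_2\le R,\ wx_1-Q_i(u)\le x_2\ \text{for all }i\},$$
   where $R$ is $2$ plus the sum of the absolute values of all coefficients of the $Q_i$. Assumptions (H1)–(H4) hold. So does (A8) at the origin, because every multiplier is positive on some constraint with $x$-gradient $(0,-1)$.

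   If $\min_iQ_i(u)\le0$ for all $u$, eliminating $x_2$ leaves $x_1^2+wx_1$ plus a term independent of $x_1$. Then $x_1=0$ on $Z$, and the origin is stationary. Otherwise choose a feasible $(w,u)$ with $0<w^2/2\le\min_iQ_i(u)$. The segment from the origin to $(w/2,0,w,u)$ lies in $Z$ and gives a descent direction.

   Deciding nonstationarity is thus $\exists\mathbb R$-hard. Suppose it were equivalent to the existence of a linear program with negative value in a family whose members have polynomial size and can be recognized in polynomial time. Then it would lie in NP, and $\mathrm{NP}=\exists\mathbb R$ would follow.

## Appendix

**Proof of Lemma 2.1:** Continuity follows from compactness of $\Lambda$. If $z\in Z$, then (H4) provides Karush–Kuhn–Tucker multipliers, and normalizing them gives $r(z)=0$.

Conversely, let $\nu$ attain $r(z)=0$. Then $z\in M$. If $\lambda_0=0$, inequality (2.2) at the Slater point gives $\lambda=0$. Then $\nabla_xL=0$ gives $\mu=0$, which is impossible in $\Lambda$. Hence $\lambda_0>0$, and (2.2) for feasible $x'$ shows that $x\in\Psi(y)$. Thus $Z=\{r=0\}$, which is a closed subset of $B$.

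If the last assertion failed, compactness would give a point of $Z$ with a minimizer having $\lambda_0=0$. This has just been excluded. □

**Proof of Proposition 2.2:**

1\. Let $z$ be near $\bar z$ and put $\varrho:=r(z)\le1$. Moving $y$ by $O(\varrho^q)$ in the direction $e$ gives $y'$ with $G(y')\le0$. This changes $v$ and $\nabla_xL$ by $O(\varrho^q)$, uniformly in $\nu$. Hence $r(x,y')=O(\varrho)$, and it suffices to treat the case $G(y)\le0$.

Let $x'$ be a point of $\Psi(y)$ nearest to $x$, and put $t:=\|x-x'\|$. Since $L(x',y,\nu)\le\lambda_0\varphi(y)$, inequality (2.2) and Lemma 2.1 give

$$f(z)-\varphi(y)\le C_1(\varrho^q+\varrho^{q-1}t).$$

By (2.3), $t^q\le C_2(\varrho^q+\varrho^{q-1}t)$. Hence $t=O(\varrho)$, and $(x',y)\in Z$.

2\. By (A8) and convexity, $\Psi(\bar y)=\{\bar x\}$. For $y$ near $\bar y$ with $G(y)\le0$, the lower level feasible set is nonempty by (H4) and compact by (H3). So $\Psi(y)\ne\emptyset$.

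Suppose (2.3) fails for $q=2$. Then there are points $z^k=(x^k,y^k)\to\bar z$ with $G(y^k)\le0$, and nearest points $\bar x^k\in\Psi(y^k)$, such that $t_k:=\|x^k-\bar x^k\|>0$ and the maximum in (2.3) is $o(t_k^2)$. Compactness of $Z$ gives $\bar x^k\to\bar x$.

Let $\nu^k$ attain $r(\bar x^k,y^k)=0$. Along a subsequence, $\nu^k\to\nu$ and $(x^k-\bar x^k)/t_k\to d\ne0$, where $\nu$ attains $r(\bar z)=0$. By convexity,

$$0\le L(z^k,\nu^k)-L(\bar x^k,y^k,\nu^k)=\lambda_0^k\big(f(z^k)-\varphi(y^k)\big)+\sum_i\lambda_i^kg_i(z^k)+\sum_j\mu_j^kh_j(z^k).$$

Each term on the right is bounded above by $o(t_k^2)$, and their sum is nonnegative. So each term is $o(t_k^2)$. Taylor expansion of the difference of Lagrangians now gives $d^\top\nabla^2_{xx}L(\bar z,\nu)d=0$.

If $\lambda_i>0$, then $g_i(\bar x^k,y^k)=0$ for large $k$ and $g_i(z^k)=o(t_k^2)$. Hence $\nabla_xg_i(\bar z)d=0$. In the same way, $\nabla_xh(\bar z)d=0$. This contradicts (A8). □

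**Proof of Proposition 2.3:** We use the Łojasiewicz inequality [3, Theorem 6.4]. If $\phi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\phi^{-1}(0)\subseteq\psi^{-1}(0)$, then $|\psi|^a\le C|\phi|$ for some $a\ge1$ and $C>0$.

The functions $r_2$ and $\operatorname{dist}(\cdot,Z)$ are continuous and subanalytic on $B$, since minimization over a compact subanalytic set preserves these properties. They have the same zeros by Lemma 2.1. Hence $\operatorname{dist}(z,Z)^a\le Cr_2(z)$ on $B$.

If $r_q(z)\le1$, then (2.1) and $q-1\ge q/2$ give $r_2(z)\le r_q(z)^{q/2}$. For $q\ge q_0:=2a$ we obtain $\operatorname{dist}(z,Z)\le C^{1/a}r_q(z)$. The other conditions defining $\mathcal P(p,q,K)$ hold for large $K$ because $B$ is compact. □
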